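# Computing with the Loop Pointers of Inspection Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inspection program consists of $n$ identical finite-state agents that read each other's variables in a non-atomic loop, in index order. The loop pointer is the only datum whose range grows with $n$. No other agent can read it, and its owner learns only whether the loop succeeded. We show that the pointers are nevertheless usable memory, at asymptotically full capacity. Call the set of all $n$ for which an error state is reachable the *spectrum* of the program. Every spectrum is accepted by a nondeterministic machine with $n\log_2 n$ bits and linear auxiliary space. Conversely, for every $c<1$, every set accepted with $cn\log_2 n$ bits and linear auxiliary space is a spectrum. Two Boolean flags per agent suffice, both initially up, with loops that only test whether a flag is down at all other agents. Hence some such program has a spectrum that no 1-bounded WS1S-parameterized Petri net has, and error reachability is undecidable for two flags. For one flag we prove that it is decidable, and complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$.

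**Keywords:** parameterized systems, non-atomic global checks, space complexity, well-structured transition systems

## 1. Introduction

Many distributed algorithms contain a loop in which an agent reads the flags of all other agents, one at a time. Esparza, Raskin and Welzel formalize such algorithms as *inspection programs* [10, 11]. Their parameterized Petri nets have a fixed number of places per agent, whereas a loop pointer needs $n+1$ places. They therefore pass to generalized nets with quadratically many places, and from the decidable logic WS1S to an undecidable one.

Counting places shows that the obvious model is not a parameterized net. It leaves open whether a better one exists, and there are reasons to expect one. A pointer only moves forward. It cannot be copied, compared or observed, and it is discarded when the loop ends. The scheduler can hold it back for arbitrarily long. So we ask: *can a program use its loop pointers as memory, and how much do they hold?*

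We measure this by the *spectrum* of a program, the set of all $n$ such that the instance with $n$ agents can reach a given error state. Our lower bounds use *flag programs*. Their only visible variables are Boolean flags, and their only loop is that of Dijkstra's algorithm: "is flag $z$ down at all other agents?" We obtain the following results.

- **The pointers hold $(1-o(1))\,n\log_2 n$ usable bits.** Allow linear auxiliary space. Then every spectrum of an inspection program is accepted nondeterministically with $n\log_2 n$ bits. For every $c<1$, every set accepted with $cn\log_2 n$ bits is the spectrum of a program with two flags, both initially up (Theorem 5.3). Up to multiplication by a constant, the spectra are exactly the sets of numbers in $\mathrm{NSPACE}(n\log n)$, with $n$ in unary (Corollary 5.4).
- **The additional places cannot be avoided.** Spectra of 1-bounded parameterized Petri nets lie in $\mathrm{NSPACE}(n)$, so these nets cannot reproduce, instance by instance, the safety of all two-flag programs (Corollary 5.5). If the loops of a flag program are made atomic, its spectrum even drops to $\mathrm{NSPACE}(\log n)$.
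- **The threshold is two flags.** Error reachability is undecidable for two flags (Corollary 5.6). For one flag it is decidable and $\mathbf F_{\omega^\omega}$-complete, and the spectrum is upward closed among the numbers $n\ge2$ (Section 6).

The main construction is a delay line. Some agents act as walls that open in two alternating phases, so that a running loop advances at a bounded speed. The scheduler can delay a loop but cannot accelerate it. If agents must leave the line at the same rate as they enter, none can be delayed either. The line is then a reliable queue of agents, and we store data in their order.

**Related work.** Non-atomic global checks have been verified by over-approximation [1, 3] and by parameterized traps [10, 11]. The closest earlier result is Theorem 2 of [11], which uses pointers as references to encode grids, and shows that inductiveness of a property relative to given trap languages is undecidable. That result concerns all configurations satisfying the invariants, reachable or not. We have to write and read the pointers by executing the program. Undecidability of parameterized safety in general goes back to [4]. We know of no earlier determination of the memory of non-atomic loops, or of the number of flags needed for undecidability. In leader-contributor systems, "non-atomic" refers to the absence of locks, and makes verification easier [9].

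The class $\mathrm{NSPACE}(n\log n)$ is known from community protocols [14], whose agents explicitly store and compare identifiers. Ordered finite-state agents with a successor test simulate linear-bounded machines [5]. Our agents have neither primitive. We borrow the word spectrum from finite model theory [8], and several ideas from elsewhere: delay lines from early computer hardware, encoding messages by numbers of pulses from [6], storing bits in a permutation from implicit data structures [18], simulating tapes by counters from [13], and simulating lossy channels by ordered data from [17].

## 2. Preliminaries

**Inspection programs.** We recall the model of [10] operationally. The $n$-th instance has agents $0,\dots,n-1$. Each has a control state and finitely many variables of finite range, and all start with the same values. A *local transition* involves only the state and variables of the executing agent. A *loop* has an origin, a success target, a failure target, a pass condition and a fail condition.

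Agent $i$ starts a loop by moving from the origin to a control state reserved for that loop, and setting its pointer to $0$. In each further step it inspects the agent $j$ it points to. If $j=i$ or $j$ meets the pass condition, the pointer advances; advancing beyond $n-1$ leads to the success target. If $j\ne i$ meets the fail condition, the loop exits to the failure target. Programs may be nondeterministic, and steps of different agents interleave arbitrarily. An agent does nothing else while it is in a loop.

**Flag programs.** A *$k$-flag program* is an inspection program whose variables are $k$ flags, each *up* or *down*. Every loop tests one flag $z$, with pass condition "$z$ is down" and fail condition "$z$ is up". The program specifies the initial values of the flags. We use two abbreviations.

- $\mathsf{none}(z)$ runs the loop on $z$ and continues if it succeeds.
- $\mathsf{some}(z)$ runs the loop on $z$ and continues if it fails.

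On the other outcome the agent enters a sink state and keeps its flags forever.

**Spectra.** A program $\mathcal P$ has a distinguished state $\mathit{err}$, outside its loops. Its *spectrum* $\mathrm{Spec}(\mathcal P)$ is the set of $n\ge1$ such that some agent of the $n$-th instance can reach $\mathit{err}$. *Error reachability* asks whether the spectrum is nonempty.

A parameterized Petri net [10] has a fixed number of places per index, and WS1S-formulas define its transitions, initial markings and safe markings. Its spectrum is the set of $n$ whose instance can reach an unsafe marking.

**Space.** Numbers are given in unary, and logarithms have base 2. Since constant factors matter, we fix a finer measure than $\mathrm{NSPACE}$. A set $S$ of positive integers is *accepted with $s(n)$ bits* if some nondeterministic Turing machine accepts exactly the words $1^n$ with $n\in S$ and uses, for all large $n$, at most $s(n)$ cells of a binary main tape and $O(n)$ cells of finitely many auxiliary tapes.

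## 3. Upper bounds

We first record the bounds obtained by storing one configuration at a time. Parts (b) and (c) are folklore.

**Proposition 3.1.**

(a) The spectrum of an inspection program is accepted with $n\log n$ bits.

(b) The spectrum of a parameterized Petri net with 1-bounded instances is in $\mathrm{NSPACE}(n)$.

(c) If every loop of a flag program is executed atomically, the resulting spectrum is in $\mathrm{NSPACE}(\log n)$.

*Proof.* In each case the machine guesses a run step by step.

(a) Every agent has at most one active pointer. Store $\lfloor\log n\rfloor$ bits of each pointer on the main tape. The remaining bit and the finite state of each agent go on an auxiliary tape, as do the counters used for addressing.

(b) Markings and transitions are words of length $n$ over fixed alphabets, and the three formulas can be evaluated by finite automata.

(c) An atomic loop fails if and only if another agent has the flag up. So it suffices to store how many agents have each combination of state and flags. ∎

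## 4. Coordinating agents with one flag

We now build a leader that can address single agents and compare their indices. All communication goes through one flag $y$. A second flag $x$ is kept free for the next section. Both are initially up.

**Coordinators.** A *coordinator* consists of a finite set of follower states and a nondeterministic finite automaton with an error state. There is an initial follower state $\mathit{fresh}$, and some of the other follower states are designated as *travelling*. The edges of the automaton carry the following instructions, whose intended meaning is:

- $\mathsf{call}(\sigma,\sigma',\pi)$: one follower in state $\sigma$ executes $\pi$ and moves to $\sigma'$. Here $\pi$ is "do nothing", "lower $x$", or *blink*, which is "lower $x$; raise $x$". If $\sigma'$ is travelling, the follower then has to complete $\mathsf{none}(x)$ before it can be called again.
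- $\mathsf{less}(\sigma,\tau)$, for distinct non-travelling states: continue only if there are followers $a$ in $\sigma$ and $b$ in $\tau$ with $a<b$.
- $\mathsf{none}(x)$, executed by the leader.

We translate a coordinator into a flag program.

**Election.** Initially each agent chooses between two options. It may lower $y$ and become a *follower* in state $\mathit{fresh}$. Or it may execute $\mathsf{none}(y)$, lower both flags, and become a *leader*, which runs the automaton.

The first agent to complete this loop has seen $y$ down at all others, so they have all become followers. Hence there is at most one leader. Only the leader can enter $\mathit{err}$, and it does so between instructions.

**Turns and slots.** After the election, followers use $y$ only in *turns* and the leader uses it only in *slots*. For a *size* $k\ge1$ these are

$$
\begin{aligned}
\mathsf{turn}(k)&:\quad \text{raise }y;\ \mathsf{none}(y);\ \big(\mathsf{some}(y);\ \mathsf{none}(y)\big)^k;\ \text{lower }y,\\
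\mathsf{slot}(k)&:\quad \mathsf{some}(y);\ \big(\text{raise }y;\ \text{lower }y\big)^k;\ \mathsf{none}(y).
\end{aligned}
$$

The variant $\mathsf{turn}^*(k)$ has an additional $\mathsf{some}(y)$ just before lowering $y$. It also counts as a turn of size $k$. Each of the $k$ intervals of a slot during which the leader is up is a *pulse*. In the rest of this section "up" and "down" refer to $y$.

**Lemma 4.1.** Consider a run that ends with the leader entering $\mathit{err}$. Every completed turn can be assigned to a slot, which *serves* it, such that:

(a) the turn contains a pulse of the slot and ends before the slot ends;

(b) the sizes of the turns served by a slot add up to at most the size of the slot;

(c) every slot serves at least one turn.

*Proof.* Take a completed turn of size $k$ of a follower $f$, and one of its $k$ loops $\mathsf{some}(y)$ that lie between two loops $\mathsf{none}(y)$. It reads some agent $j$ up, and both neighbouring loops read $j$ down. So $j$ raises and lowers its flag inside the turn of $f$. If $j$ were a follower, it would complete a turn, and thus a loop $\mathsf{none}(y)$, while $f$ is up. This is impossible. So $j$ is the leader, and the turn contains the pulse that was read. We say that it *hears* this pulse. The $k$ pulses it hears are distinct, because the leader is read down between them.

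No pulse is heard by two turns. Otherwise these belong to different followers $f$ and $f'$, both up throughout the pulse. After hearing it, $f$ reads $f'$ down, so the turn of $f'$ ends before that of $f$. By symmetry it also ends after it.

If a turn hears a pulse of some slot, the final loop of that slot reads the follower down. So the turn ends before the slot does, and hears no pulse of a later slot. Hence all pulses heard by a turn belong to one slot, to which we assign it. This proves (a) and (b).

The first loop of a slot reads some follower up. This follower was read down during the election, so it is now in a turn. The final loop of the slot reads it down, so the turn ends during the slot. By (a), it is served neither by an earlier nor by a later slot. This proves (c). ∎

**Messages.** Lemma 4.1 only bounds the size of a turn from above, since a follower may miss pulses. We obtain equality by sending a number together with its complement.

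Give each call instruction one *message* and each comparison two, and number the messages $1,\dots,M$. For a message $\mu$ let
$$\mu^+=M+1+\mu,\qquad \mu^-=M+1-\mu.$$
A follower in state $\sigma$ nondeterministically picks a row of the following table that applies to $\sigma$, and executes it.

| Instruction | Leader | Follower |
|---|---|---|
| $\mathsf{call}(\sigma,\sigma',\pi)$, message $\mu$ | $\mathsf{slot}(\mu^+);\mathsf{slot}(\mu^-)$ | in $\sigma$: $\mathsf{turn}(\mu^+);\pi;\mathsf{turn}(\mu^-)$; go to $\sigma'$ |
| $\mathsf{less}(\sigma,\tau)$, first message $\mu$ | $\mathsf{slot}(\mu^+);\mathsf{slot}(\mu^-)$ | in $\sigma$: $\mathsf{turn}(\mu^+);\mathsf{turn}(\mu^-);\mathsf{turn}(M+1)$ |
| followed by its second message $\nu$ | $\mathsf{slot}(\nu^+);\mathsf{slot}(\nu^-);\mathsf{slot}(M+1)$ | in $\tau$: $\mathsf{turn}(\nu^+);\mathsf{turn}^*(\nu^-)$ |

On entering a travelling state, a follower first executes $\mathsf{none}(x)$. Turns are of three kinds: *opening* turns have size in $[M+2,2M+1]$, *closing* turns have size in $[1,M]$, and *extra* turns have size $M+1$.

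**Proposition 4.2.** In every run that ends with the leader entering $\mathit{err}$, the following hold.

(a) Every call is answered by exactly one follower, which is in the required state and executes $\pi$ during the call. Followers change their follower state or their flag $x$ in no other way.

(b) Every $\mathsf{less}(\sigma,\tau)$ is answered by followers $a$ in $\sigma$ and $b$ in $\tau$ with $a<b$.

(c) The loop $\mathsf{none}(x)$ of a travelling follower starts after the beginning of the call that sent it, and ends before the end of the next call it answers.

Conversely, suppose all followers are down and between rows of the table. Then a call or comparison can be executed with any followers that meet its requirements, after which this condition holds again.

*Proof.* We go through the slots in order and maintain two invariants. Before each pair of slots for a message, every opening turn served so far has had its closing turn served. Before each instruction, the same holds for the extra turns that are due.

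Consider the pair of slots for $\mu$. The second has size at most $M$, so it serves only closing turns, and it serves at least one. By the invariant, the corresponding opening turn is served by the first slot. Say it belongs to follower $f$ and message $\mu'$. The first slot has size at most $2M+1$, so it has no room for a further opening or extra turn. Therefore the closing turn of $f$ is the only one available, and the pair serves exactly these two turns. Lemma 4.1(b) gives $\mu'^+\le\mu^+$ and $\mu'^-\le\mu^-$, and so $\mu'=\mu$.

A slot of size $M+1$ cannot serve an opening turn, and no closing turn is outstanding when it begins. So it serves an extra turn. The only candidate is that of the follower that answered the first message of the same comparison.

This preserves the invariants and accounts for all completed turns. The action $\pi$ lies between two turns served by the slots of the call, and hence takes place during the call. Claims (a) and (c) follow.

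For (b), let $a$ and $b$ answer the two messages, and number the slots of the comparison from 1 to 5. The closing turn of $b$ hears all pulses of slot 4. Its additional loop $\mathsf{some}(y)$ then reads some agent $j$ up, say at time $t$. This agent is not the leader: $b$ has already read the leader down after the last pulse of slot 4, and that slot cannot end while $b$ is up.

So $j$ is a follower in a turn, and the final loop of slot 5 reads it down after time $t$. This turn is therefore completed. It is not served by slots 1 to 3 or by an earlier slot, since those ended before $t$. It is not served by slot 4, which serves only $b$. So it is the extra turn of $a$, and $a$ stays up from time $t$ until after the end of slot 4.

On the other hand, $b$ is up from before the last pulse of slot 4 until after time $t$. The final loop of slot 4 reads both agents down. It must thus read $a$ before $t$ and $b$ after $t$. Since loops proceed in index order, $a<b$.

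For the converse, a slot and a turn of equal size are scheduled as follows, with all other followers idle. The follower raises $y$ and runs its first loop, and then the leader runs its first loop. The follower runs $\mathsf{some}(y)$ during each pulse and $\mathsf{none}(y)$ after it. Finally it lowers $y$, and the leader runs its last loop.

Only the end of slot 4 of a comparison differs. There the leader first reads all agents below $b$, including $a$. Then $a$ raises $y$ to begin its extra turn, $b$ sees $a$ and lowers $y$, and the leader finishes its loop. Slot 5 proceeds as usual. ∎

The translation takes polynomial time. If the coordinator does not use $x$, the result is a one-flag program.

From now on we describe coordinators informally. Follower states may include a *name* from a finite set. The leader remembers which names are in use and gives each to at most one follower. It can thus hold a bounded number of followers, and address and compare them individually.

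## 5. Storing data in loops

### 5.1. A delay line

Fix $g\ge1$. A *cell* is a group of $g$ followers, called *carriers*, one for each *track* $1,\dots,g$. A carrier's state includes its track, and the carrier on track 1 also stores a symbol from a finite alphabet. Other followers serve as *walls* of type $A$ or $B$, or as *spares*.

To *enrol* a follower, the leader calls a fresh one and assigns it a role. It then checks with $\mathsf{less}$ that the index of this follower exceeds that of the previously enrolled one, if any. Carriers and spares lower $x$ when they are enrolled. Walls keep $x$ up.

To *send* a cell, the leader moves its carriers to unnamed travelling states. To *receive* a cell, it calls one travelling carrier of each track. A *tick* has three phases:

1. send a cell;
2. make any number of calls in which a wall of type $A$ blinks;
3. make any number of calls in which a wall of type $B$ blinks.

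The coordinator first sets up the line. It enrols a cell $C_0$, which it holds. For $t=1,\dots,m$, where $m\ge1$ is chosen nondeterministically, it enrols a cell $C_t$, a wall $A_t$ and a wall $B_t$, in this order, and then performs tick $t$, sending $C_t$. Finally it enrols $r\le g+1$ spares and remembers $r$.

It then works in rounds $u=1,2,\dots$. In round $u$ it receives a cell and operates on the two cells it now holds. It then performs tick $m+u$, sending the cell it held before the round.

**Lemma 5.1.** In every run that ends in $\mathit{err}$, round $u$ receives exactly the carriers sent in tick $u$. If at least one cell is received, then
$$n=1+g+m(g+2)+r.\tag{1}$$
Conversely, if (1) holds, then the set-up and any number of rounds can be executed.

*Proof.* Enrolment guarantees $A_1<B_1<\dots<A_m<B_m$. A wall has $x$ down only while it blinks. A carrier sent in tick $t$ that completes its loop reads these walls in order, each during a blink in tick $t$ or later.

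Within a tick, all blinks of type $A$ precede all blinks of type $B$. So the carrier reads $A_{k+1}$ in a strictly later tick than $B_k$. It therefore reads $B_m$ no earlier than tick $t+m-1$. The reception of round $u$ ends before tick $m+u$ begins, so it can only return carriers with $t\le u$. By induction, those with $t<u$ have already been received. Only the $g$ carriers of tick $u$ remain.

A received carrier has read $x$ down at every other agent, and fresh followers never have $x$ down. So all followers were enrolled, which gives (1).

For the converse, let agent 0 be the leader and enrol the followers from left to right. In every tick let every enrolled wall blink once. Let the carriers sent in tick $t$ pass $A_k$ and $B_k$ during their blinks in tick $t+k-1$, and leave them unscheduled in front of the next wall. Since $t+k-1\ge k$, all agents up to $B_k$ are enrolled or are the leader by then, and all of them except the walls have $x$ down.

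After tick $t+m-1$ these carriers only have to read the spares, which lower $x$ before round 1. So they are ready for round $t$. Travelling carriers keep $y$ down and do not disturb the calls. ∎

### 5.2. From the delay line to Turing machines

By Lemma 5.1, the leader repeatedly sees all adjacent pairs of a cyclic tape of $m+1$ cells. We mark the first cell by its symbol. On the two cells it holds, the leader can do three things:

- read and rewrite their symbols;
- compare the indices of the two carriers of a track, by guessing the answer and checking it with $\mathsf{less}$;
- exchange these two carriers, by exchanging their names. The symbols stay with the cells, being rewritten if necessary.

A head position can be stored as a mark, which the leader moves to either neighbour when the corresponding pair comes round. So the leader can act as a two-way linear-bounded automaton with these additional operations. Initially the indices along every track are increasing.

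**Lemma 5.2.** The leader can simulate $g$ counters with range $[0,(m+1)!-1]$, initially zero, with increment, decrement and zero test. An operation that would leave the range blocks.

*Proof.* The value of a track is the lexicographic rank of its sequence of indices among all rearrangements of that sequence. The increasing sequence has rank zero, which gives the zero test.

The carriers in any two marked cells can be compared or swapped. To do so, move one next to the other by adjacent exchanges, perform the operation, and undo the adjacent exchanges.

For the increment use the classical successor algorithm [16, Algorithm 7.2.1.2L]. Find the last position $p$ whose entry is smaller than the next one, and block if there is none. Swap this entry with the last entry larger than it, and reverse the part after $p$. This needs a constant number of marks. The decrement is the same algorithm with all comparisons reversed. ∎

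Only two of every $g+2$ agents are walls, so for large $g$ almost all agents carry data.

**Theorem 5.3.** The spectrum of every inspection program is accepted with $n\log n$ bits. Conversely, if $c<1$ and $S$ is accepted with $cn\log n$ bits, then $S$ is the spectrum of a two-flag program whose flags are initially up.

*Proof.* The first claim is Proposition 3.1(a). For the second, let a machine for $S$ have $k$ tapes, including the input tape. Encode the symbols of all tapes except the main one by blocks of bits, and represent every tape by two stacks. This gives $2k$ stacks of bits, whose total height is at most $s(n)=cn\log n+O(n)$. Since $c<1$, we can choose $g$ with
$$g\ \ge\ c(g+2)+2k+3.$$

The coordinator sets up the delay line and receives a first cell, so that (1) holds. It loads $n$ into a counter by adding $1+g+r$, and then $g+2$ for each cell other than the first. From this counter it produces the input $1^n$. A second counter is reserved as scratch space.

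Each stack is cut into chunks. A chunk $w\in\{0,1\}^*$ occupies one counter, as the number with binary representation $1w$. The finite control records which counters belong to which stack, and in which order. Pushing and popping amount to doubling and halving the top chunk, using the scratch counter. Before a push the coordinator may nondeterministically open a new chunk in an unused counter, and empty chunks are released. It enters $\mathit{err}$ when the machine accepts.

This simulation may block, but it never makes an incorrect step. So $\mathit{err}$ is reachable only for $n\in S$.

Now let $n\in S$ be large, and choose $m$ and $r$ satisfying (1). A counter can hold any chunk of length at most
$$\ell=\lfloor\log (m+1)!\rfloor-1=(1+o(1))\,\frac{n\log n}{g+2}.$$
Open a new chunk only when the stack is empty or its top chunk has length $\ell$. The number of chunks is then always at most
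$$s(n)/\ell+2k\ \le\ c(g+2)+1+2k\ \le\ g-2.$$
So an accepting computation can be simulated to its end.

It remains to add finitely many elements of $S$. For each such element $n_0$, give the coordinator an initial branch that makes $n_0-1$ fresh followers lower $x$, executes $\mathsf{none}(x)$, and enters $\mathit{err}$. This branch can be completed exactly when $n=n_0$. ∎

The initial values matter. If all flags start down, an agent that never moves is invisible, and the spectrum is upward closed.

### 5.3. Consequences

We write $dS=\{dn\mid n\in S\}$.

**Corollary 5.4.** For a set $S$ of positive integers the following are equivalent:

(i) $S\in\mathrm{NSPACE}(n\log n)$;

(ii) for some $d\ge1$, the set $dS$ is the spectrum of an inspection program;

(iii) for some $d\ge1$, the set $dS$ is the spectrum of a two-flag program.

*Proof.* If (i) holds, then $S$ is accepted with $Cn\log n$ bits for some $C$. For $d>C$, the set $dS$ is accepted with $(C/d)\,n\log n$ bits, and Theorem 5.3 gives (iii). Clearly (iii) implies (ii). Finally, (ii) implies (i) by running the machine of Proposition 3.1(a) on $dn$. ∎

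**Remark.** The factor $d$ cannot always be 1. Encode inspection programs by numbers, and let $D$ be the set of codes $n$ of programs whose $n$-th instance is safe. A configuration of this instance takes $O(n\log n)$ bits, uniformly in the program. Nondeterministic space is closed under complement [15], so $D\in\mathrm{NSPACE}(n\log n)$. But $D$ differs from the spectrum of each program at the code of that program.

**Corollary 5.5.** Some two-flag program has a spectrum outside $\mathrm{NSPACE}(n)$. No parameterized Petri net with 1-bounded instances has this spectrum, for any WS1S safety property.

*Proof.* By the nondeterministic space hierarchy theorem [15], some binary language is in $\mathrm{NSPACE}(k2^k)$ but not in $\mathrm{NSPACE}(2^k)$, where $k$ is the input length. Read each word $w$ as the number with binary representation $1w$. This gives a set $S\in\mathrm{NSPACE}(n\log n)\setminus\mathrm{NSPACE}(n)$. Some $dS$ is a spectrum by Corollary 5.4, and $dS$ is not in $\mathrm{NSPACE}(n)$ either. Now apply Proposition 3.1(b). ∎

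**Corollary 5.6.** Error reachability is undecidable for two-flag programs.

*Proof.* Given a Turing machine, let $S$ be the set of $n$ such that it halts on the empty input within $n$ steps. This set is empty or cofinite, and is accepted using auxiliary tapes only. Without the branches for small $n$, the construction of Theorem 5.3 is effective. It yields a spectrum that is contained in $S$ and contains all large elements of $S$. ∎

## 6. Programs with one flag

With a single flag, we regard its value as part of the control state and speak of up and down agents. The instance $n=1$ can be checked separately, so let $n\ge2$. We consider runs that end when $\mathit{err}$ is first entered.

Unfinished loops can be deleted from such a run. A failing loop can be postponed and executed as one block at the time of its last read. We therefore treat it as a single *failing step*, enabled if and only if another agent is up. All other loops are successful.

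**Proposition 6.1.** If $\mathcal P$ has one flag, $n\ge2$ and $n\in\mathrm{Spec}(\mathcal P)$, then $n+1\in\mathrm{Spec}(\mathcal P)$.

*Proof.* Take a run reaching $\mathit{err}$ and add an agent with the largest index. If the flag is initially down, or if the run has no successful loop, the new agent can stay idle.

Otherwise, the first successful loop to finish has read some agent down. That agent lowered its flag for the first time using only local and failing steps. The new agent repeats these steps at the very beginning, while all others are up, and then stays idle. ∎

### 6.1. Bounding the number of raised flags

Idle down agents do no harm. Up agents do, because they obstruct loops. We show that five of them at a time are enough.

**Lemma 6.2.** If $\mathit{err}$ is reachable, then it is reachable by a run in which every successful loop of an up agent is executed as one block.

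*Proof.* Suppose an up agent $i$ executes a successful loop during an interval $I$, but not as one block. Let $D$ be the set of other agents that are up at the end of $I$. Each was read down by the loop, so its latest raise lies in $I$. Call its steps from this raise to the end of $I$ *late*.

Reorder $I$ as follows. First execute all steps that are neither late nor steps of $i$. Then execute the loop of $i$. Then execute the late steps. Keep the original order within each part.

In the first part, every agent that was down at a given step is still down at that step. So the reads of successful loops remain valid. Failing steps are enabled because $i$ is up. After the first part only $i$ is up, so its loop succeeds.

In the last part, failing steps are again enabled by $i$. Suppose a late step reads an agent $j$ down. Then $j\ne i$. If $j\in D$, its latest raise came after this read, and still does. If $j\notin D$, it is down throughout the last part. So the read is valid.

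The same configuration is reached at the end of $I$. No successful loop of another agent lay inside $I$, since $i$ was up, so no existing block has been broken. Repeating the transformation proves the lemma. ∎

We allow two shortcuts.

- A *quick move* of a down agent consists of raising the flag, performing local and failing steps, and lowering it, all as one step. It is enabled if it contains no failing step or if another agent is up.
- If the flag is initially up, an agent may start in any state that it can reach from the initial state by local and failing steps ending with its first lowering.

Neither shortcut adds reachable configurations. For the second, let all agents concerned perform their steps up to the lowering while everybody is up, and only then lower their flags. This uses $n\ge2$.

A *reduced run* is a run as in Lemma 6.2 that may use these shortcuts. A *period* is a maximal interval of a reduced run during which some given agent is up. Quick moves do not count as periods.

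**Lemma 6.3.** If $\mathit{err}$ is reachable for some $n\ge2$, then for some $n\ge2$ it is reachable by a reduced run in which at most five agents are up at any time.

*Proof.* Among all reduced runs reaching $\mathit{err}$ with at least two agents, take one with the fewest periods. Suppose six periods contain a common moment $t$. Among them select the two that start first and the two that end last, breaking ties arbitrarily. Also select the one belonging to the agent that reaches $\mathit{err}$, if there is one. Let $J$ be a period that was not selected.

At every moment of $J$, two selected periods of different agents are in progress. So every failing step and quick move during $J$ is enabled without the help of the owner of $J$. Moreover, $J$ contains no successful loop of its owner, since such a loop is a block and needs all other agents down. We remove $J$ as follows.

- If $J$ begins with a raise and ends with a lowering, replace its steps by a quick move at time $t$.
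- If $J$ begins with the run and ends with a lowering, start its owner in the state reached by that lowering.
- If $J$ begins with a raise and lasts to the end, delete the owner's steps from that raise on.
- If $J$ lasts for the whole run, delete its owner. At least five agents remain.

Reads of successful loops remain valid, because no agent is up at a time at which it was down before. We obtain a reduced run with fewer periods, a contradiction. ∎

### 6.2. Complexity

We use two published results on the class $\mathbf F_{\omega^\omega}$ of [19].

- Control-state reachability from empty channels in lossy channel systems is $\mathbf F_{\omega^\omega}$-hard [7, 19].
- Consider a sequence of words over $p$ letters whose $i$-th word has length at most $i+O(1)$, and in which no word is a scattered subword of a later one. Its length is bounded by a hyper-Ackermannian function of $p$. An algorithm whose running time is elementary in this bound lies in $\mathbf F_{\omega^\omega}$ [19, 20].

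**Theorem 6.4.** Error reachability for one-flag programs is decidable and $\mathbf F_{\omega^\omega}$-complete. The upper bound holds for either initial value of the flag, and the lower bound for programs whose flag is initially up.

*Proof of the upper bound.* Consider reduced runs with at most five up agents. The only loops that still take several steps are successful loops of down agents. We may execute them eagerly, advancing each pointer as far as possible after every step. By induction, an eager pointer is never behind the original one, and finishing early is invisible to the other agents.

An agent inside a loop then always waits at one of the up agents. A configuration is thus a word over an alphabet of polynomial size. The letter of an agent is either a control state, or a loop together with the rank, among the up agents, of the agent at which it waits. Waiting agents are down.

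Every step has one moving agent. Whether the step is enabled, and the mover's new letter, depend only on its old letter and the number of up agents. In particular, a down agent that starts a successful loop waits at rank 1, or finishes at once if nobody is up. The other letters change only in the following cases.

- If the mover raises its flag and gets rank $k$, then waiting ranks of at least $k$ increase by one.
- If the mover has rank $k$ and lowers its flag, then waiting ranks above $k$ decrease by one. Agents waiting at the mover proceed to the next up agent, or finish if there is none.

Write $u\preceq v$ if $u$ arises from $v$ by deleting down letters. Two words are related in this way exactly when $u$ is a subword of $v$ and both have the same number of up letters. By Higman's lemma, $\preceq$ is a well-quasi-order on words with at most five up letters.

By the description of the steps, inserting down letters, or deleting down letters other than the mover's, affects neither whether a step is enabled nor its effect on the remaining letters. So the system is monotone for $\preceq$.

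Further, let $u\to v$ and $w\preceq v$. Keep only the mover and the positions of $w$. This gives $u'\preceq u$ with $|u'|\le|w|+1$ and $u'\to v'$ for some $v'\succeq w$. So the minimal predecessors of the upward closure of $w$ can be found by enumeration.

The words containing $\mathit{err}$ form an upward-closed set whose minimal elements have length at most six. Hence the backward algorithm for well-structured systems [2, 12] computes a finite basis of all words that can reach $\mathit{err}$. The permitted initial words, of length at least two and with at most five up letters, form a regular language. So we can check whether one of them lies above a basis element. By Lemma 6.3, this decides the problem.

Each iteration of the backward algorithm except the last adds a word that is not above any earlier one. In iteration $i$ this word has length at most $i+6$. Append to each such word a new letter recording its number of up letters. Then no word of the sequence is a subword of a later one, and the quoted bound applies.

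*Proof of the lower bound.* We simulate a lossy channel system by a coordinator that does not use $x$. As usual, losses can be postponed until reads, so that reading $\alpha$ removes a prefix of the channel ending in $\alpha$.

For each channel $h$ the leader names two fresh followers $R_h$ and $W_h$ and checks $R_h<W_h$. A letter $\alpha$ is stored by a follower in state $(h,\alpha)$. The contents of the channel are the letters stored above $R_h$, in index order. We maintain that $R_h$ and all followers storing letters of $h$ lie below $W_h$.

- To write $\alpha$, take fresh followers $a$ and $a'$ and check $W_h<a<a'$. Put $a$ in state $(h,\alpha)$, retire $W_h$, and give its name to $a'$.
- To read $\alpha$, call a follower $a$ in state $(h,\alpha)$ and check $R_h<a$. Retire $R_h$ and give its name to $a$.

The first operation appends $\alpha$, and the second removes a prefix ending in $\alpha$. The leader follows the control of the channel system and enters $\mathit{err}$ at its target state. By Proposition 4.2, every run reaching $\mathit{err}$ yields a run of the channel system reaching the target. Conversely, every such run can be simulated with sufficiently many followers, taken from left to right. The reduction is polynomial. ∎

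## 7. Conclusion

The loop pointers of inspection programs are real memory. With two flags, programs can use any fraction below one of their $n\log n$ bits, although no instruction reads a pointer. The step from parameterized to generalized nets in [10] is therefore necessary if every instance is to be modelled exactly. This does not limit sound over-approximations, such as the trap invariants computed there. With one flag, all but five raised flags can be scheduled away, and error reachability becomes decidable.

**Future work.** Theorem 5.3 leaves the case $c=1$ open, because our construction spends a constant fraction of the agents on walls. Loops nested to depth $d$, an extension proposed in [10], provide $dn\log n$ bits of pointers, and we do not know whether all of them are usable. Finally, both the comparison and the delay line rely on the fixed order of inspection. The memory of loops that visit the agents in arbitrary order remains to be determined.

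## References

[1] P. A. Abdulla, N. Ben Henda, G. Delzanno, A. Rezine. Handling parameterized systems with non-atomic global conditions. VMCAI 2008.

[2] P. A. Abdulla, K. Čerāns, B. Jonsson, Y.-K. Tsay. General decidability theorems for infinite-state systems. LICS 1996.

[3] P. A. Abdulla, F. Haziza, L. Holík. Parameterized verification through view abstraction. STTT 18(5), 2016.

[4] K. R. Apt, D. Kozen. Limits for automatic verification of finite-state concurrent systems. Information Processing Letters 22(6), 1986.

[5] M. Blondin, M. Cadilhac, B. Courchesne, L. Guillou, C. Mascle, I. Vialard. Population protocols over ordered agents. arXiv:2605.09937, 2026.

[6] K. Censor-Hillel, S. Cohen, R. Gelles, G. Sela. Distributed computations in fully-defective networks. PODC 2022.

[7] P. Chambart, Ph. Schnoebelen. The ordinal recursive complexity of lossy channel systems. LICS 2008.

[8] A. Durand, N. Jones, J. Makowsky, M. More. Fifty years of the spectrum problem: survey and new results. arXiv:0907.5495.

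[9] J. Esparza, P. Ganty, R. Majumdar. Parameterized verification of asynchronous shared-memory systems. CAV 2013, arXiv:1304.1185.

[10] J. Esparza, M. Raskin, C. Welzel. Computing parameterized invariants of parameterized Petri nets. arXiv:2103.10280.

[11] J. Esparza, M. Raskin, C. Welzel. Abduction of trap invariants in parameterized systems. GandALF 2021, arXiv:2108.09101.

[12] A. Finkel, Ph. Schnoebelen. Well-structured transition systems everywhere! Theoretical Computer Science 256, 2001.

[13] P. C. Fischer, A. R. Meyer, A. L. Rosenberg. Counter machines and counter languages. Mathematical Systems Theory 2, 1968.

[14] R. Guerraoui, E. Ruppert. Names trump malice: tiny mobile agents can tolerate Byzantine failures. ICALP 2009.

[15] N. Immerman. Nondeterministic space is closed under complementation. SIAM Journal on Computing 17(5), 1988. Independently: R. Szelepcsényi, Acta Informatica 26, 1988.

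[16] D. E. Knuth. The Art of Computer Programming, Volume 4A. Addison-Wesley, 2011.

[17] R. Lazić, T. Newcomb, J. Ouaknine, A. W. Roscoe, J. Worrell. Nets with tokens which carry data. Fundamenta Informaticae 88(3), 2008.

[18] J. I. Munro. An implicit data structure supporting insertion, deletion, and search in $O(\log^2 n)$ time. Journal of Computer and System Sciences 33(1), 1986.

[19] S. Schmitz. Complexity hierarchies beyond Elementary. ACM Transactions on Computation Theory 8(1), 2016.

[20] S. Schmitz, Ph. Schnoebelen. Multiply-recursive upper bounds with Higman's lemma. ICALP 2011.
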